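# The limits of warm starting in distributed model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a network that solves a sequence of $T$ strongly convex mixed $\mathcal L_1/\mathcal L_2$ problems with fixed matrices, using $k$ dual iterations per sample. Suppose that the Gram matrix of the $T$ optimal multiplier vectors is bounded by $G\succ0$. We give a warm start for the accelerated dual gradient method whose total squared primal error is $O(L\mathcal D(G)/k^2)$. Here $L$ is the dual Lipschitz constant and $\mathcal D(G)$ is the minimum of $\operatorname{tr}(GK^{-1})$ over correlation matrices $K$. For $k$ above an explicit threshold that depends on $G$, we prove a matching lower bound. It holds in the worst case over networks of arbitrary size, for every distributed algorithm with the same number of communication rounds. If $G$ comes from a spectral density $S$ bounded away from zero, the optimal error per sample in this regime is of order $Lk^{-2}(\frac1{2\pi}\int\sqrt S)^2$ for large $T$. An adaptive warm start attains this within a factor $O(\log T)$ without knowing $S$. With equality constraints only, and messages of unrestricted length, the error can be smaller by an unbounded factor.

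*Keywords:* Distributed optimization, Accelerated gradient algorithm, Model predictive control, Warm start, Lower bounds

## 1. Introduction

Gradient methods suit real-time control because each iteration is cheap, and their accelerated versions converge at the rate $O(1/k^2)$ [1, 2, 3]. Giselsson, Doan, Keviczky, De Schutter and Rantzer [4] combined acceleration with dual decomposition for distributed Model Predictive Control (MPC). For a strongly convex quadratic cost with 1-norm terms and linear constraints, they bounded the squared primal error by $O(L\|z^0-z^*\|^2/k^2)$, where $z^0$ and $z^*$ are the initial and optimal multipliers. See also [5]. For a single problem, first-order methods cannot improve on this order [6].

A controller, however, solves a related problem at every sample, and can use the past to choose $z^0$. It is tempting to replace $\|z^0-z^*\|$ by the change in $z^*$ since the last sample. This is not justified. The dual function need not be strongly concave, so $k$ iterations may leave the multipliers far from optimal, and the previous $z^*$ is never available. This raises the question of how much the past is worth and how it should be used.

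In this work we answer the question in terms of the Gram matrix of the optimal multipliers. We keep the iterations of [4] and change only the starting point, which becomes a linear filter of the corrections made at earlier samples. For every bound $G\succ0$ on the Gram matrix, the best filter gives a total squared error of at most $4L\mathcal D(G)/(k+1)^2$. Our main result is that, once $k$ exceeds a threshold determined by $G$, there is a network on which every distributed algorithm has expected error at least $L\mathcal D(G)/(240(k+1)^2)$. The algorithm may know all matrices in advance and use unlimited memory, computation and message length. In the stationary case, the relevant quantity is the squared mean of the square root of the multiplier spectrum. It can be much smaller than the mean square of the multipliers and much larger than the mean square of their increments.

Related work on warm starts includes iteration bounds for input-constrained MPC [7], upper and lower tracking bounds for strongly convex problems [8], tracking bounds for running dual methods [9], and stability of suboptimal distributed MPC [10]. Warm starts built from data are studied in [11, 12, 13]. Lower bounds for a single problem over a network are given in [14, 15], and like them we exploit the time that information needs to cross a path. To our knowledge, no earlier work has matching bounds for a prescribed Gram matrix or spectrum.

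Our upper bounds borrow from online learning. The closest work is [16, 17, 18], where a moving comparator is measured in a norm defined by a dictionary or a kernel. The adaptive rule is a $p$-norm algorithm [19] in the frequency domain. Regret lower bounds do not carry over to our setting, where the current data arrive before the decision is made. The matrix problem that defines $\mathcal D$, and square-root solutions of it, are known from differential privacy [20, 21] and quantum detection [22].

Section 2 describes the problem and the class of algorithms. Section 3 introduces the dual problem and the quantity $\mathcal D$. The warm starts are presented in Section 4 and the lower bounds in Section 5. Section 6 contains two examples and Section 7 concludes. All propositions are proved in the Appendix.

## 2. Problem Setup

At each sample $t=1,\dots,T$ the problem to be solved is

$$
\begin{aligned}
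\min_x\quad&\tfrac12x^THx+g_t^Tx+\sum_r\gamma_r\,|(Px-p_t)_r|\\
\text{s.t.}\quad&A_1x=B_{1,t},\qquad A_2x\le B_{2,t}.
\end{aligned}\tag{1}
$$

This is the problem class of [4], with a weight $\gamma_r>0$ for each 1-norm term. In MPC the matrices are fixed, while measured states, references and bounds enter through the vectors. We write

$$\mathcal A=[A_1^T\ A_2^T\ P^T]^T,\qquad \mathcal B_t=[B_{1,t}^T\ B_{2,t}^T\ p_t^T]^T.$$

The vector $x=[x_1^T,\dots,x_M^T]^T$ is divided among $M$ computational units. Each row of $\mathcal A$ is assigned to a unit whose variables appear in it. Two units are neighbors if a variable of one appears in a row assigned to the other. We call $H$, $\mathcal A$, the weights and the assignment the *plant*, and $(g_t,\mathcal B_t)$ the *data*.

**Assumption 1.** *The matrix $H=\operatorname{blkdiag}(H_1,\dots,H_M)$ is positive definite, and (1) is feasible for every $t$. A number $L>0$ with $L\ge\|\mathcal AH^{-1}\mathcal A^T\|$ is known.*

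Unmarked norms are Euclidean or spectral. Under Assumption 1, problem (1) has a unique solution $x_t^*$.

**Definition 1.** *In a distributed algorithm with budget $k$, each unit receives its own entries of $g_t$ and $\mathcal B_t$ at the start of sample $t$. The units then perform $2k+1$ rounds of communication with their neighbors, after which each unit outputs its block of a vector $\tilde x_t$. The total error is*

$$\mathcal E=\sum_{t=1}^T\|\tilde x_t-x_t^*\|_H^2,\qquad \|x\|_H^2=x^THx.$$

Throughout, $k\ge1$. There are no other restrictions. The units may know the whole plant and the distribution of the data, remember everything, and randomize.

## 3. Dual problem

In this section we recall the dual problem and state what $k$ iterations achieve at one sample. We then introduce a measure of the size of a multiplier trajectory.

### 3.1. Formulation of the dual problem

Let $Z$ be the set of vectors $z$, with one entry per row of $\mathcal A$, that are free on equality rows, nonnegative on inequality rows, and in $[-\gamma_r,\gamma_r]$ on 1-norm rows. As derived in [4], the dual of (1) amounts to minimizing

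$$f_t(z)=\tfrac12(\mathcal A^Tz+g_t)^TH^{-1}(\mathcal A^Tz+g_t)+\mathcal B_t^Tz$$

over $Z$. Since (1) is equivalent to a solvable convex quadratic program, a minimizer $z_t^*$ exists. If there are several, any one may be chosen. With $X_t(z)=-H^{-1}(\mathcal A^Tz+g_t)$ we have

$$x_t^*=X_t(z_t^*),\qquad\nabla f_t(z)=\mathcal B_t-\mathcal AX_t(z).$$

The iteration of [4], started at $z^{-1}=z^0$, is

$$v^j=z^j+\frac{j-1}{j+2}(z^j-z^{j-1}),\qquad z^{j+1}=\mathcal P_Z\Big(v^j-\frac1L\nabla f_t(v^j)\Big),\tag{2}$$

where $\mathcal P_Z$ is the Euclidean projection. Each iteration takes two communication rounds, and evaluating $X_t(z^k)$ takes one more. Thus $k$ iterations fit the budget in Definition 1. We also use the auxiliary point

$$u^j=z^{j-1}+\frac{j+1}2(z^j-z^{j-1}).\tag{3}$$

The next result is the standard estimate of [2, 3], with a term retained that is usually dropped.

**Proposition 1.** *For every starting point $z^0$, whether in $Z$ or not,*

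$$\frac{(k+1)^2}{4L}\|X_t(z^k)-x_t^*\|_H^2\le\|z^0-z_t^*\|^2-\|u^k-z_t^*\|^2.\tag{4}$$

### 3.2. The multiplier trajectory

Let $\zeta_l=[z^*_{1,l},\dots,z^*_{T,l}]^T$ be the history of the optimal multiplier of row $l$. The Gram matrix of the trajectory is

$$\Gamma=\sum_l\zeta_l\zeta_l^T,\qquad\Gamma_{t\tau}=(z_t^*)^Tz_\tau^*.$$

A *kernel* is a symmetric positive definite $T\times T$ matrix with unit diagonal. For $G\succ0$ we define

$$\mathcal D(G)=\min\{\operatorname{tr}(GK^{-1}) : K\text{ is a kernel}\}.\tag{5}$$

**Proposition 2.** *For $G\succ0$ the following statements hold:*

1. *Problem (5) has a unique minimizer $K_G$. There is a diagonal matrix $\Lambda_G\succ0$ such that $G=K_G\Lambda_GK_G$ and $\mathcal D(G)=\operatorname{tr}\Lambda_G$.*
2. *If $z_1,\dots,z_T$ have Gram matrix $G$, then $\mathcal D(G)$ is the maximum of $\sum_t(o_t^Tz_t)^2$ over orthonormal vectors $o_1,\dots,o_T$.*

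**Remark 1.** Taking $K=I$ in (5), and the Gram–Schmidt vectors in statement 2, gives

$$\sum_t\operatorname{dist}\big(z_t,\operatorname{span}\{z_\tau:\tau<t\}\big)^2\le\mathcal D(G)\le\sum_t\|z_t\|^2.$$

The right side corresponds to cold starts. The left side corresponds to ideal linear prediction from exact past multipliers.

## 4. Distributed optimization algorithm

In this section we choose the starting points. Each unit filters the past corrections of its own multipliers, so no extra communication is needed.

**Algorithm 4.1. Accelerated dual gradient method with filtered warm start**

*Choose a kernel $K$. For $t=1,\dots,T$:*

1. *Set $z_t^0=\sum_{\tau<t}K_{t\tau}d_\tau$.*
2. *Run $k$ iterations of (2) on $f_t$ from $z_t^0$, giving $z_t^k$ and, by (3), $u_t^k$.*
3. *Output $\tilde x_t=X_t(z_t^k)$.*
4. *Store the correction $d_t=u_t^k-z_t^0$.*

**Theorem 1.** *Under Assumption 1, Algorithm 4.1 satisfies, for every data sequence,*

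$$\mathcal E\le\frac{4L}{(k+1)^2}\operatorname{tr}(\Gamma K^{-1}).\tag{6}$$

*In particular, if $K=K_G$ and the data, deterministic or random, satisfy $\mathbb E\,\Gamma\preceq G$, then*

$$\mathbb E\,\mathcal E\le\frac{4L\,\mathcal D(G)}{(k+1)^2}.\tag{7}$$

*Proof.* The right side of (4) equals $2d_t^T(z_t^*-z_t^0)-\|d_t\|^2$. Let $d^{(l)}=[d_{1,l},\dots,d_{T,l}]^T$. Summing over $t$ and grouping by rows gives

$$\frac{(k+1)^2}{4L}\,\mathcal E\le\sum_l\Big[2\zeta_l^Td^{(l)}-\sum_t\big(2z^0_{t,l}d_{t,l}+d_{t,l}^2\big)\Big].\tag{8}$$

This holds for any starting points. For those in step 1, the inner sum equals $(d^{(l)})^TKd^{(l)}$, because $K$ is symmetric with unit diagonal. Completing the square bounds the bracket by $\zeta_l^TK^{-1}\zeta_l$, which proves (6). Taking expectations gives (7). □

**Remark 2.** Since (6) holds for every sequence, it also holds in closed loop, with $\Gamma$ computed along the realized trajectory. If nominal multipliers $\bar z_t$ are known, they can be added in step 1. The bounds of this section then hold with $z_t^*-\bar z_t$ in place of $z_t^*$.

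### 4.1. Adaptive warm start

Choosing $K_G$ requires knowledge of $G$. We now give a rule that needs no such knowledge. Write $\langle\phi\rangle=\frac1{2\pi}\int_{-\pi}^\pi\phi(\omega)\,d\omega$, and for $d\in\mathbb R^T$ let $\hat d(\omega)=\sum_td_te^{\mathrm i\omega t}$. For an even integrable function $\phi$, let $\mathcal T(\phi)$ be the $T\times T$ Toeplitz matrix with entries $\langle\phi\cos\omega(t-\tau)\rangle$. Then $d^T\mathcal T(\phi)d=\langle\phi|\hat d|^2\rangle$.

The Wiener norm of $\zeta\in\mathbb R^T$ is

$$\|\zeta\|_W=\max\{\zeta^Td : d\in\mathbb R^T,\ \|\hat d\|_\infty\le1\}.$$

If $\phi>0$ and $\langle\phi\rangle=1$, then $\mathcal T(\phi)$ is a kernel and $d^T\mathcal T(\phi)d\le\|\hat d\|_\infty^2$. The Cauchy–Schwarz inequality therefore gives

$$\|\zeta\|_W^2\le\zeta^T\mathcal T(\phi)^{-1}\zeta,\qquad\text{and in particular}\quad\|\zeta\|_W\le\|\zeta\|.\tag{9}$$

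Let $T\ge2$ and $q=\lceil\ln T\rceil$. At sample $t$, the unit responsible for row $l$ forms $D(\omega)=\sum_{\tau<t}d_{\tau,l}e^{\mathrm i\omega\tau}$ and replaces step 1 by

$$z_{t,l}^0=\frac{\big\langle|D|^{2q-2}\operatorname{Re}(\bar De^{\mathrm i\omega t})\big\rangle}{(2q-1)\,\langle|D|^{2q}\rangle^{1-1/q}},\tag{10}$$

with $z^0_{t,l}=0$ if $D=0$. The integrands are trigonometric polynomials, so the averages can be computed exactly on a finite grid.

**Proposition 3.** *For every sequence of corrections, rule (10) gives*

$$\sum_t\big(2z^0_{t,l}d_{t,l}+d_{t,l}^2\big)\ge\frac1{8q}\|\hat d^{(l)}\|_\infty^2.$$

**Theorem 2.** *Under Assumption 1 and for $T\ge2$, Algorithm 4.1 with rule (10) satisfies, for every data sequence,*

$$\mathcal E\le\frac{32L\lceil\ln T\rceil}{(k+1)^2}\sum_l\|\zeta_l\|_W^2.\tag{11}$$

*Proof.* Put $b=\|\hat d^{(l)}\|_\infty$. By Proposition 3, the bracket in (8) is at most $2\|\zeta_l\|_Wb-b^2/(8q)\le8q\|\zeta_l\|_W^2$. □

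**Remark 3.** By (9), the adaptive rule matches (6) for the best kernel $\mathcal T(\phi)$ in hindsight, up to the factor $8\lceil\ln T\rceil$. Moreover, the Wiener norm of a sum of sinusoids is at most the sum of their amplitudes. If the multipliers are periodic with a fixed but unknown period, the total error over $T$ samples is thus $O(\log T)$, even for $k=1$.

## 5. Lower bounds

In this section we show that (7) and (11) are sharp up to absolute constants when $k$ is not too small.

The construction has a mechanical interpretation. A rigid chain is loaded at one end and held by friction, which is modeled by 1-norm terms. While the chain is held, the load can follow any profile with almost no motion. The multipliers then change, but the units along the chain see nothing in their data. At selected samples the friction is released and the quadratic costs take over the same load. The multipliers change little, yet the whole chain moves, and the far end cannot learn the direction in time.

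**Proposition 4.** *Let $\ell=3(k+1)$, $c>0$ and $U\subseteq\{1,\dots,T\}$. There is a plant with $H=I$, invertible $\mathcal A$, $\|\mathcal A\|^2\le7$ and no inequality constraints, whose units form a path and have at most three variables each. There are also a vector $e$ with $\|e\|^2\le2\ell^3$ and two disjoint sets $I_+,I_-$ of $\ell$ rows each, on which $e_l=1$. For every $a\in[-1,1]^T$ there are data with $g_t=0$ such that:*

1. *The multipliers are $z_t^*=c(a_te+h_t)$. Here $h_t=0$ for $t\notin U$. For $t\in U$, the entries of $h_t$ are $\mp1-a_t$ on $I_\pm$ and zero elsewhere.*
2. *A fixed set of $k+1$ scalar variables has optimal value $c'a_t$ at each $t\in U$, where $c'\ge2c$ is a constant. For any distributed algorithm with budget $k$, the outputs for these variables at sample $t$ depend on $a$ only through the $a_\tau$ with $\tau\in U$ and $\tau<t$.*

We combine $T$ such chains, with the columns of a kernel as load profiles.

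**Theorem 3.** *Let $L>0$ and $G\succ0$. Let $K$ be a kernel and $\Lambda\succ0$ a diagonal matrix such that*

$$K\Lambda K\preceq G,\qquad\Lambda\preceq(k+1)^2G.\tag{12}$$

*Then there are a plant and random data that satisfy Assumption 1, with unique multipliers and $\Gamma=G$ for every realization, such that every distributed algorithm with budget $k$ has*

$$\mathbb E\,\mathcal E\ge\frac{L\operatorname{tr}\Lambda}{240(k+1)^2}.\tag{13}$$

*In particular, if $k+1\ge k_0(G):=\|\Lambda_G^{1/2}G^{-1/2}\|$, there is such an instance with*

$$\mathbb E\,\mathcal E\ge\frac{L\,\mathcal D(G)}{240(k+1)^2}.\tag{14}$$

*Proof.* We first take $L=7$. Let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs. For each $\tau$, take a separate copy of the plant in Proposition 4 with

$$U=\{\tau\},\qquad a_t=\varepsilon_\tau K_{t\tau},\qquad c^2=c_\tau^2=\frac{\Lambda_{\tau\tau}}{5\ell^3}.$$

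The profile is admissible because $|K_{t\tau}|\le1$. In this copy $a_\tau=\varepsilon_\tau$, so $\|h_\tau\|^2=4\ell$ and $e^Th_\tau=-2\ell\varepsilon_\tau$.

Let $\Gamma_0$ be the Gram matrix of the multipliers of all copies together. For $b\in\mathbb R^T$,

$$b^T\Gamma_0b=\sum_\tau c_\tau^2\,\big\|\varepsilon_\tau(Kb)_\tau e+b_\tau h_\tau\big\|^2.$$

Expanding the square shows that $\Gamma_0$ does not depend on the signs. By (12) and $\ell^2=9(k+1)^2$,

$$
\begin{aligned}
b^T\Gamma_0b&\le\sum_\tau c_\tau^2\big(4\ell^3(Kb)_\tau^2+8\ell b_\tau^2\big)\\
&=\frac45b^TK\Lambda Kb+\frac8{5\ell^2}b^T\Lambda b\le\frac{44}{45}b^TGb.
\end{aligned}
$$

Hence $G-\Gamma_0=NN^T$ for a deterministic $T\times T$ matrix $N$. Add $T$ isolated units, where unit $i$ has a scalar variable $\xi_i$, the cost $\xi_i^2/2$ and the constraint $\xi_i=-N_{ti}$. Its multiplier is $N_{ti}$, so the full plant has $\Gamma=G$. The matrix $\mathcal A$ is invertible, which makes the multipliers unique, and $\|\mathcal A\|^2\le7$.

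Now consider copy $\tau$ at sample $\tau$. By statement 2 of Proposition 4, there are $k+1$ variables with optimal value $c'_\tau\varepsilon_\tau$ whose outputs are independent of $\varepsilon_\tau$. Each has mean square error at least $(c_\tau')^2\ge4c_\tau^2$. Therefore

$$\mathbb E\,\mathcal E\ge4(k+1)\sum_\tau c_\tau^2=\frac{4\operatorname{tr}\Lambda}{135(k+1)^2}\ge\frac{7\operatorname{tr}\Lambda}{240(k+1)^2}.$$

For general $L$, replace $H$ by $(7/L)H$ and $\mathcal B_t$ by $(L/7)\mathcal B_t$. Since $g_t=0$, this multiplies $f_t$ by $L/7$ and leaves the multipliers unchanged. The solutions $x_t^*$, and the lower bound on the squared error in the new $H$-norm, are multiplied by $L/7$. This proves (13).

Finally, by Proposition 2 the pair $K_G,\Lambda_G$ satisfies (12) when $k+1\ge k_0(G)$. This gives (14). □

The next result shows that the logarithm in (11) cannot be removed. Its proof uses the classical Riesz products [23].

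**Theorem 4.** *Let $L,R>0$, $T\ge2$ and $(k+1)^2\ge1+\log_3T$. There are a plant and random data that satisfy Assumption 1, with unique multipliers and $\sum_l\|\zeta_l\|_W^2\le R^2$ for every realization, such that every distributed algorithm with budget $k$ has*

$$\mathbb E\,\mathcal E\ge\frac{LR^2\ln T}{630(k+1)^2}.$$

*Proof.* By the scaling above we may take $L=7$. Let $J=\lfloor\log_3T\rfloor+1$, let $\varepsilon_0,\dots,\varepsilon_{J-1}$ be independent uniform signs, and define

$$\phi(\omega)=\prod_{j=0}^{J-1}(1+\varepsilon_j\cos3^j\omega),\qquad a_t=2\langle\phi\cos\omega t\rangle.$$

An integer has at most one representation $\sum_jn_j3^j$ with $n_j\in\{-1,0,1\}$. The corresponding Fourier coefficient of $\phi$ is $\prod_{n_j\ne0}(\varepsilon_j/2)$, and all other coefficients vanish. It follows that $\langle\phi\rangle=1$, that $|a_t|\le1$ for $t\ge1$, and that $a_{3^j}=\varepsilon_j$. Since $\phi\ge0$ and $a^Td=2\langle\phi\operatorname{Re}\hat d\rangle$, we also have $\|a\|_W\le2$.

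Apply Proposition 4 with $U=\{1,3,\dots,3^{J-1}\}$ and $c^2=R^2/(12\ell^3)$. For a row outside $I_+\cup I_-$ we get $\|\zeta_l\|_W\le2c|e_l|$. For each of the other $2\ell$ rows, (9) gives $\|\zeta_l\|_W\le c(2+2\sqrt J)\le4c\sqrt J$. As $J\le\ell^2/9$,

$$\sum_l\|\zeta_l\|_W^2\le8c^2\ell^3+32c^2\ell J\le12c^2\ell^3=R^2.$$

At sample $3^j$, the outputs in statement 2 of Proposition 4 are independent of $\varepsilon_j$. Hence

$$\mathbb E\,\mathcal E\ge4c^2(k+1)J=\frac{R^2J}{81(k+1)^2}.$$

The claim follows from $J\ge\ln T/\ln3$ and $81\ln3<90$. □

**Remark 4.** Hard inequality constraints can replace the 1-norm terms in Theorems 3 and 4. In that case $\Gamma$ and $\zeta_l$ are computed from $z_t^*-\bar z$ for a known constant vector $\bar z$, as in Remark 2. This is verified in Section 8.4.

**Remark 5.** The plants in these theorems grow with $k$ and $T$ and are badly conditioned, and both $B_{1,t}$ and $p_t$ vary. The theorems limit guarantees that, like the one in [4], are uniform in the size and conditioning of $\mathcal A$. A particular plant may be easier.

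### 5.1. Stationary multipliers

If the multipliers form a stationary process whose spectral densities sum over the rows to $S$, then $\mathbb E\,\Gamma=\mathcal T(S)$. The filter and the error can then be given explicitly.

**Corollary 1.** *Let $S$ be even and integrable with $\inf S>0$, and put $\sigma=\langle\sqrt S\rangle$.*

1. *Under Assumption 1 and $\mathbb E\,\Gamma\preceq\mathcal T(S)$, Algorithm 4.1 with $K=\mathcal T(\sqrt S/\sigma)$ gives*
$$\frac{\mathbb E\,\mathcal E}T\le\frac{4L(\sigma^2+o(1))}{(k+1)^2}\qquad\text{as }T\to\infty,$$
*where the $o(1)$ term depends only on $S$ and $T$. Rule (10) gives the same bound multiplied by $8\lceil\ln T\rceil$.*
2. *If $k+1\ge\sigma/\sqrt{\inf S}$, then for every $T$ and $L$ there is an instance with $\Gamma=\mathcal T(S)$ on which every distributed algorithm with budget $k$ has*
$$\frac{\mathbb E\,\mathcal E}T\ge\frac{L\sigma^2}{240(k+1)^2}.$$

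*Proof.* For $b,d\in\mathbb R^T$,

$$2b^Td-d^T\mathcal T(\sqrt S)d=\big\langle2\operatorname{Re}(\hat b\,\overline{\hat d}\,)-\sqrt S|\hat d|^2\big\rangle\le\big\langle|\hat b|^2/\sqrt S\big\rangle.$$

Maximizing over $d$ gives $\mathcal T(\sqrt S)^{-1}\preceq\mathcal T(1/\sqrt S)$. Consequently

$$\frac1T\operatorname{tr}\big(\mathcal T(S)K^{-1}\big)\le\frac\sigma T\operatorname{tr}\big(\mathcal T(S)\mathcal T(1/\sqrt S)\big)=\sigma\big\langle S_T/\sqrt S\big\rangle,$$

where $S_T$ is the $T$-th Fejér mean of $S$. Since $S_T\to S$ in $L^1$ and $1/\sqrt S$ is bounded, the right side tends to $\sigma^2$. Statement 1 now follows from (6), (9) and (11).

The entries of $\mathcal T(\sqrt S)d$ are Fourier coefficients of $\sqrt S\,\hat d$. Bessel's inequality therefore gives $\mathcal T(\sqrt S)^2\preceq\mathcal T(S)$. Also $\mathcal T(S)\succeq(\inf S)I$. Thus $K$ and $\Lambda=\sigma^2I$ satisfy (12) with $G=\mathcal T(S)$, and Theorem 3 gives statement 2. □

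### 5.2. Equality constraints only

For a single problem, the order $1/k^2$ is already the worst case for linear equations [6]. For a sequence of problems, linear equations are easier, because the increments of the data can be treated by superposition.

**Theorem 5.** *Suppose that Assumption 1 holds and that (1) has no inequality constraints and no 1-norm terms. There is a distributed algorithm with budget $k$, whose message length grows with $t$, such that*

$$\mathcal E\le\frac{4L}{k^2}\sum_{t=1}^T\|z_t^*-z_{t-1}^*\|^2,\qquad z_0^*:=0.$$

*Proof.* Let $Q=\mathcal AH^{-1}\mathcal A^T$, $b_t=-\mathcal B_t-\mathcal AH^{-1}g_t$ and $b_0=0$. Then $Qz_t^*=b_t$. The relation

$$r_n(L\sin^2\theta)=\Big(\frac{\sin(n+1)\theta}{(n+1)\sin\theta}\Big)^2$$

defines a polynomial of degree $n$. It satisfies $r_n(0)=1$ and $0\le r_n(\xi)\le\min\{1,L/(n^2\xi)\}$ on $(0,L]$. Write $r_n(\xi)=1-\xi\psi_n(\xi)$, and let the output be $X_t(\tilde z_t)$ with

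$$\tilde z_t=\sum_{\tau\le t}\psi_{k(t-\tau+1)}(Q)(b_\tau-b_{\tau-1}).$$

Computing $b_t$ takes one round, and a multiplication by $Q$ takes two. The units treat all increments in parallel and store the results. After round $2k$ of sample $t$, they therefore have $Q^j(b_\tau-b_{\tau-1})$ for all $\tau\le t$ and $j<k(t-\tau+1)$. This determines $\tilde z_t$, and the last round gives the output.

The error satisfies $\|X_t(\tilde z_t)-x_t^*\|_H=\|Q^{1/2}(\tilde z_t-z_t^*)\|$, where

$$Q^{1/2}(\tilde z_t-z_t^*)=-\sum_{\tau\le t}Q^{1/2}r_{k(t-\tau+1)}(Q)(z_\tau^*-z_{\tau-1}^*).$$

The component in the null space of $Q$ is zero. Along an eigenvector with eigenvalue $\xi>0$, the right side is a convolution with a sequence whose 1-norm is

$$\sum_{j\ge1}\sqrt\xi\,r_{kj}(\xi)\le\sqrt\xi\int_0^\infty\min\Big\{1,\frac L{k^2\xi s^2}\Big\}\,ds=\frac{2\sqrt L}k.$$

Young's convolution inequality and summation over an orthonormal eigenbasis finish the proof. □

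## 6. Examples

In this section we compare two spectra. In both, the multipliers have root mean square size of order $R$ and increments of order $\delta$, where $R\ge2\delta$.

*Smooth drift.* Let $S=R^3/\delta$ for $|\omega|\le\pi\delta/R$, and $S=\delta^2$ otherwise. Direct integration gives

$$R^2\le\langle S\rangle\le2R^2,\qquad\big\langle|1-e^{\mathrm i\omega}|^2S\big\rangle\le6\delta^2,\qquad\sqrt{R\delta}\le\sigma\le2\sqrt{R\delta}.$$

*Diffusive drift.* Let $S=\delta^2/|1-\rho e^{\mathrm i\omega}|^2$ with $\rho=\sqrt{1-\delta^2/R^2}$, the spectrum of a first-order autoregression. Then $\langle S\rangle=R^2$, and the mean square increment is $2\delta^2/(1+\rho)$. Since $|1-\rho e^{\mathrm i\omega}|$ is comparable to $1-\rho+|\omega|$, the value of $\sigma$ is of order $\delta\ln(R/\delta)$.

Table 1: Mean square error per sample for large $T$, in units of $L/k^2$ and up to absolute constants.

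| | Smooth drift | Diffusive drift |
|---|---|---|
| Cold start, upper bound from (6) | $R^2$ | $R^2$ |
| Optimal worst-case error, Corollary 1 | $R\delta$ | $\delta^2\ln^2(R/\delta)$ |
| Equality constraints only, upper bound from Theorem 5 | $\delta^2$ | $\delta^2$ |

The lower bounds in the second row apply once $k$ exceeds a constant times $\sqrt{R/\delta}$ and $\ln(R/\delta)$, respectively.

For smooth drift in this regime, the value $\delta^2$ suggested by the usual warm-start argument is unattainable in the worst case. The optimal error is the geometric mean of that value and the cold-start bound. The gap to problems with only equality constraints is at least of order $R/\delta$.

Diffusive drift of the same size and step length is much easier, but our guarantee for it needs a filter with long memory. The kernels $K_{t\tau}=r^{|t-\tau|}$ with $|r|<1$ give the one-step rule $z_{t+1}^0=ru_t^k$. For these kernels,

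$$\frac1T\operatorname{tr}\big(\mathcal T(S)K^{-1}\big)\to R^2\,\frac{1-2r\rho+r^2}{1-r^2}\ge R^2\sqrt{1-\rho^2}=R\delta.$$

Thus (6) certifies only $R\delta$ for these rules, compared with $\delta^2\ln^2(R/\delta)$ for the square-root filter.

## 7. Conclusions

For multiplier trajectories with Gram matrix bounded by $G\succ0$, and for $k+1\ge k_0(G)$, the best achievable total error in the worst case over plants is of order $L\mathcal D(G)/k^2$. It is attained by accelerated dual decomposition with a local linear filter as warm start. In this regime, nonlinear prediction, longer messages and offline computation can improve the worst-case guarantee by at most a constant factor. An adaptive rule needs no model of the multipliers, and its Wiener-norm bound is sharp when $(k+1)^2\ge1+\log_3T$.

The upper bounds hold for all $k\ge1$, but we do not claim that they are sharp below these thresholds. The results concern the error summed over the samples. Exact feasibility and closed-loop stability are not addressed.

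## 8. Appendix

### 8.1. Proof for Proposition 1

We drop the index $t$. The function $f$ is convex and its gradient is $L$-Lipschitz on the whole space. By [2, Lemma 2.3], for any $v$, any $y\in Z$ and $z^+=\mathcal P_Z(v-\nabla f(v)/L)$,

$$f(z^+)\le f(y)+\frac L2\big(\|v-y\|^2-\|z^+-y\|^2\big).$$

Let $\theta_j=2/(j+2)$, and take $v=v^j$ and $y=(1-\theta_j)z^j+\theta_jz^*$. Then $y\in Z$, also for $j=0$ because $\theta_0=1$. From (2) and (3),

$$v^j-y=\theta_j(u^j-z^*),\qquad z^{j+1}-y=\theta_j(u^{j+1}-z^*).$$

Put $\Delta_j=f(z^j)-f(z^*)$. Using convexity of $f$ and dividing by $\theta_j^2$ gives

$$\frac{(j+2)^2}4\Delta_{j+1}\le\frac{j(j+2)}4\Delta_j+\frac L2\big(\|u^j-z^*\|^2-\|u^{j+1}-z^*\|^2\big).$$

The coefficient of $\Delta_0$ is zero. For $j\ge1$ we have $\Delta_j\ge0$ and $j(j+2)\le(j+1)^2$. Summing over $j<k$ and using $u^0=z^0$ yields

$$\frac{(k+1)^2}{2L}\Delta_k\le\|z^0-z^*\|^2-\|u^k-z^*\|^2.$$

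Since $f$ is quadratic,

$$\Delta_k=\nabla f(z^*)^T(z^k-z^*)+\tfrac12\|X(z^k)-x^*\|_H^2.$$

The first term is nonnegative by optimality of $z^*$, and (4) follows. □

### 8.2. Proof for Proposition 2

The positive semidefinite matrices with unit diagonal form a compact set. Since $G\succ0$, the objective in (5) tends to infinity as $K$ approaches a singular matrix. A minimizer therefore exists. It is unique, because the second derivative in a symmetric direction $E\ne0$ is $2\operatorname{tr}(GK^{-1}EK^{-1}EK^{-1})>0$.

At the minimizer, the gradient $-K_G^{-1}GK_G^{-1}$ is orthogonal to every symmetric matrix with zero diagonal. Hence $\Lambda_G=K_G^{-1}GK_G^{-1}$ is diagonal and positive definite, and

$$\mathcal D(G)=\operatorname{tr}(K_G\Lambda_G)=\operatorname{tr}\Lambda_G.$$

This proves statement 1.

For orthonormal $o_1,\dots,o_T$, let $F_{t\tau}=z_t^To_\tau$, and let $F_\tau$ be column $\tau$ of $F$. Bessel's inequality gives $FF^T\preceq G$. Since $K_G$ has unit diagonal, the Cauchy–Schwarz inequality gives $F_{\tau\tau}^2\le F_\tau^TK_G^{-1}F_\tau$. Thus

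$$\sum_\tau F_{\tau\tau}^2\le\operatorname{tr}(FF^TK_G^{-1})\le\mathcal D(G).$$

For equality, take $F=K_G\Lambda_G^{1/2}$, so that $FF^T=G$. The columns $o_\tau$ of $[z_1,\dots,z_T]F^{-T}$ are orthonormal and satisfy $z_t^To_\tau=F_{t\tau}$. They give $\sum_\tau F_{\tau\tau}^2=\operatorname{tr}\Lambda_G$. □

### 8.3. Proof for Proposition 3

We drop the index $l$. Let $D_t=\sum_{\tau\le t}d_\tau e^{\mathrm i\omega\tau}$ and $\Phi_t=\langle|D_t|^{2q}\rangle^{1/q}$. We first show that

$$\Phi_t-\Phi_{t-1}\le(2q-1)(2z_t^0d_t+d_t^2).\tag{15}$$

If $D_{t-1}=0$, then $\Phi_t=d_t^2$ and (15) holds. Otherwise, put

$$Y_s=D_{t-1}+s\,d_te^{\mathrm i\omega t},\qquad V(s)=\langle|Y_s|^{2q}\rangle,\qquad\varphi(s)=V(s)^{1/q}.$$

The polynomial $V$ is positive for all real $s$, because $D_{t-1}$ is nonzero and has no term of frequency $t$. Differentiation and Hölder's inequality give

$$V''\le2q(2q-1)d_t^2\big\langle|Y_s|^{2q-2}\big\rangle\le2q(2q-1)d_t^2\,V^{1-1/q}.$$

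Since $1/q\le1$, we obtain $\varphi''\le\frac1qV^{1/q-1}V''\le2(2q-1)d_t^2$. By (10), $\varphi'(0)=2(2q-1)z_t^0d_t$. Taylor's formula on $[0,1]$ now proves (15).

The trigonometric polynomial $D_T^q$ has at most $qT$ terms. The Cauchy–Schwarz inequality and Parseval's identity give $\|D_T\|_\infty^{2q}\le qT\langle|D_T|^{2q}\rangle$. Since $T^{1/q}\le\exp(1)$ and $q^{1/q}\le3^{1/3}$, it follows that $\|D_T\|_\infty^2\le4\Phi_T$. Summing (15) over $t$ and using $4(2q-1)\le8q$ gives the result. □

### 8.4. Proof for Proposition 4

*The plant.* Let $W=(2k+1)T$, and let $0<\eta\le1/2$ be chosen below. The path consists of $W$ *wire units* followed by $\ell$ *chain units*. Wire unit $j$ has the variable $w_j$, and chain unit $j$ has the variables $y_j,s_j^+,s_j^-$. The cost is

$$\tfrac12\|x\|^2+c\sum_{j=1}^\ell\Big(|y_j+\eta s_j^+-\vartheta_t|+|y_j+\eta s_j^-+\vartheta_t|\Big),$$

and the constraints are

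$$
\begin{aligned}
w_1&=\beta_t,&w_j-w_{j-1}&=0\quad(2\le j\le W),\\
y_1-\eta w_W&=\alpha_t,&y_j-y_{j-1}&=0\quad(2\le j\le\ell).
\end{aligned}
$$

Each row is assigned to the last unit along the path that appears in it. Let $I_\pm$ be the rows that contain $s_j^\pm$.

Order the rows as wire constraints, chain constraints and 1-norm terms. Each row then introduces exactly one new variable, with a nonzero coefficient, so $\mathcal A$ is square and invertible. For $\eta=0$ we have $\|\mathcal Ax\|^2\le4\|w\|^2+6\|y\|^2$. Hence $\|\mathcal A\|^2\le7$ for small $\eta$.

*The data and the solution.* Set $\beta_t=\eta ca_t$ for all $t$. Denote the multipliers of the wire constraints, chain constraints and 1-norm rows by $\lambda_j'$, $\lambda_j$ and $\nu_j^\pm$. The remaining data and the candidate solution are given by

| | $\alpha_t$ | $\vartheta_t$ | $y_j$ | $\nu_j^\pm$ |
|---|---|---|---|---|
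| $t\notin U$ | $0$ | $0$ | $\eta^2ca_t$ | $ca_t$ |
| $t\in U$ | $2ca_t$ | $3c$ | $(2+\eta^2)ca_t$ | $\mp c$ |

and, in both cases, by $w_j=\eta ca_t$, $s_j^\pm=-\eta\nu_j^\pm$ and

$$\lambda_j=-(2+\eta^2)(\ell-j+1)\,ca_t,\qquad\lambda_j'=-\eta\big[(2+\eta^2)\ell+W-j+1\big]ca_t.$$

The equality constraints hold by inspection. With $\lambda_{\ell+1}=0$ and $\lambda'_{W+1}=\eta\lambda_1$, the stationarity condition $x+\mathcal A^Tz=0$ reads

$$w_j+\lambda_j'-\lambda_{j+1}'=0,\qquad y_j+\nu_j^++\nu_j^-+\lambda_j-\lambda_{j+1}=0,\qquad s_j^\pm+\eta\nu_j^\pm=0.$$

These equations hold, since $y_j+\nu_j^++\nu_j^-=(2+\eta^2)ca_t$ in both cases.

It remains to check the subgradient conditions for the residuals $\varrho^\pm=y_j-\eta^2\nu_j^\pm\mp\vartheta_t$. For $t\notin U$, both residuals vanish and $|\nu_j^\pm|\le c$. For $t\in U$, we have $|y_j-\eta^2\nu_j^\pm|\le(2+2\eta^2)c<3c$. Thus $\varrho^+<0<\varrho^-$, in agreement with $\nu_j^\pm=\mp c$. All KKT conditions hold, so the candidate is optimal.

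*Statement 1.* Let $e$ have the entry $1$ on $I_\pm$, and the coefficients of $ca_t$ in $\lambda_j$ and $\lambda_j'$ on the other rows. Then $z_t^*=c(a_te+h_t)$ with $h_t$ as stated. As $\eta\to0$,

$$\|e\|^2\to2\ell+4\sum_{j=1}^\ell j^2=\tfrac43\ell^3+2\ell^2+\tfrac83\ell<2\ell^3,$$

because $\ell\ge6$. We fix $\eta$, depending only on $k$ and $T$, so small that $\|e\|^2\le2\ell^3$ and $\|\mathcal A\|^2\le7$.

*Statement 2.* Take the $k+1$ variables $y_j$ with $2k+3\le j\le\ell$, and put $c'=(2+\eta^2)c$. The only data that depend on $a$ are $\beta_t$, held by wire unit 1, and $\alpha_t$, held by chain unit 1.

The selected units are more than $(2k+1)T$ links from wire unit 1, so no $\beta_\tau$ ever influences them. They are more than $2k+1$ links from chain unit 1, so their outputs at sample $t$ can depend on $\alpha_\tau$ only for $\tau<t$. Since $\alpha_\tau=0$ for $\tau\notin U$, statement 2 follows. □

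*Verification of Remark 4.* Replace the 1-norm terms by the constraints

$$y_j+\eta s_j^+\le\vartheta_t-\eta^2c,\qquad-y_j-\eta s_j^-\le\vartheta_t-\eta^2c.$$

Keep $w$, $y$, $\lambda$ and $\lambda'$. Take the multipliers $\mu_j^\pm=c\pm\nu_j^\pm\ge0$, and set $s_j^\pm=\mp\eta\mu_j^\pm$. Stationarity still holds, because $\mu_j^+-\mu_j^-=\nu_j^++\nu_j^-$.

The two constraint residuals are $\varrho^+$ and $-\varrho^-$. They vanish for $t\notin U$. For $t\in U$ they are negative and $\mu_j^\pm=0$. The KKT conditions therefore hold.

Let $\bar z$ equal $c$ on these rows and zero elsewhere. Then $z_t^*-\bar z$ is the earlier multiplier vector with the signs on $I_-$ reversed, which changes neither the Gram matrix nor the Wiener norms. The new right-hand sides do not depend on $a$, so statement 2 is unaffected. □
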